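# Cooperative Resource Sharing with Efficient Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** When players announce whom they would accept as partners, the announcements can be consistent with several partitions into coalitions. In the resource sharing game of Singhal and Kavitha, with $n>4$ symmetric players and an adamant player, each player assumes the worst of these partitions. Nobody then cooperates at a pure Nash equilibrium, and welfare falls by a factor of order $n$. We ask what happens when a rule actually selects one of the partitions. Our main rule selects, among the Pareto-efficient partitions (without side payments), one whose largest individual share is smallest. For all but finitely many pairs $(k,m)$ with $k\ge2$, and for every strength of the adamant player, this single rule makes $k$ coalitions of size $m$ an equilibrium outcome. For even $n>800$ its price of stability is at most 2, and no rule does better. A small variant does the same for odd $n>800$. We also give nearly matching necessary and sufficient conditions for a partition to be sustained by some rule. In contrast, selection by total welfare or by random arrival leaves everybody alone, and a uniform lottery has price of stability $\Omega(\sqrt n)$.

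## I. Introduction

Kelly's mechanism [3] divides a resource in proportion to bids. Bidders can save money by bidding jointly, but a coalition also helps those who stay outside it, so each member is tempted to leave.

Singhal and Kavitha [1] study this conflict for $n$ symmetric players and one adamant player who never cooperates. Following Nevrekar [4], each player announces a set of acceptable partners. Coalitions must respect mutual consent, and no two of the coalitions formed may be mergeable. They prove that for $n>4$ all players are alone at every pure Nash equilibrium (NE). Their work continues in [2].

An unusual feature of this game is that one strategy profile can produce several partitions. The choice among them is left in [1] to unmodelled negotiations, and each player is assigned its worst share. This convention looks like the harshest possible treatment of a deviator. However, it is equally harsh on a player who does not deviate. We therefore ask:

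*Can the negotiations restore cooperation, even if they must always end at a Pareto-efficient partition?*

Threats are known to stabilize coalitions in related models. In the $\gamma$-game of Hart and Kurz [5], one departure dissolves a coalition into singletons; see [6] for contests and [7] for a comparison of membership rules. That threat is unavailable here, because the remaining members still accept one another. Sequential and farsighted models [8], [9] obtain cooperation by changing the timing or the solution concept. We keep the strategies, partitions, shares and solution concept of [1], and change only the treatment of multiple partitions. We know of no earlier study of this choice.

We obtain the following for $n>4$ symmetric players, with or without the adamant player.

i) We determine which partitions some rule can sustain, up to an additive error of one in a single parameter (Theorem 1).

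ii) One anonymous, Pareto-efficient rule sustains every partition into $k\ge2$ coalitions of a common size $m$, provided $m>400$ or $k\ge30m$ (Theorem 2). This is our main result. For $n>800$, with a small change for odd $n$, the rule attains the best price of stability of any rule, which is at most 2 (Corollary 1).

iii) Three more obvious rules fail, including the rule that maximizes total welfare (Theorem 3).

Two ideas are borrowed. The partitions of [1] are the complete colourings of the graph of refusals, and crown graphs are the classical example in which such colourings differ widely in size. Making a punishment credible by rewarding the punisher comes from renegotiation-proofness in repeated games [10], [11]. In our one-shot game, the punisher's reward is to become a free rider itself.

## II. Problem Description and Background

Let $N=\{1,\dots,n\}$, with $n>4$ throughout, be the players willing to cooperate. Each has influence factor 1. The adamant player has influence factor $\eta\ge0$, and $\eta=0$ means that it is absent. Given bids $a_0,\dots,a_n$ and a cost factor $\gamma>0$, player $i\in N$ earns
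$$\frac{a_i}{\eta a_0+\sum_{j\in N}a_j}-\gamma a_i .$$

Suppose $N$ is partitioned into $k$ coalitions, each bidding to maximize its total earnings. By [1, Theorem 1] and its counterpart there for $\eta=0$, each coalition earns
$$f(k)=\frac1{h(k)^2},\qquad h(k)=\max\{k,\;1+k\eta\}.$$
A member of coalition $S$ receives the *share* $f(k)/|S|$. We use nothing else about the bidding game. For $\eta=1$, $f(k)$ is also the profit in a normalized linear Cournot market with $k$ firms, so the results apply to cartels there.

Write $\sigma=\max\{1,\eta\}$. All lemmas are proved in Appendix B.

**Lemma 1 [Worth of a coalition].**

(a) $\sigma k\le h(k)\le\sigma(k+1)$, and $h(k)/k$ is non-increasing. In particular, $f(k+1)\ge \frac{k^2}{(k+1)^2}f(k)$.

(b) $\frac{\sigma k}{k+1}\le h(k+1)-h(k)\le\sigma$.

(c) $kf(k)$ is strictly decreasing for $k\ge2$.

(d) $f$ is convex on the positive integers.

## III. Coalition Formation with a Tie-Breaking Rule

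### A. Partitions for a given strategy profile

A strategy of player $i$ is a set $x_i\subseteq N$ containing $i$. The *consent graph* $G(x)$ joins distinct players $i,j$ when $i\in x_j$ and $j\in x_i$. A partition of $N$ is *admissible* if each coalition is a clique and no union of two coalitions is a clique. These are exactly the partitions formed by $x$ in [1].

A player *leaves* if it deviates to $x_i=\{i\}$. As in [1], ALC denotes the partition in which all players are alone.

### B. Rules and utilities

A *rule* assigns to each profile a probability distribution on its admissible partitions. A player's utility is its expected share, and NE always means pure Nash equilibrium. A rule *sustains* $\mathcal P$ if it selects $\mathcal P$ with probability one at some NE.

An admissible partition is *efficient* if no other admissible partition gives every player in $N$ at least as much and some player more. A rule is efficient if it selects only efficient partitions at every profile. Under such a rule, the players never unanimously prefer another admissible partition, even after a deviation.

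The **levelling rule** $L$ selects uniformly among the efficient partitions that minimize the largest share. It is anonymous, depends only on the consent graph, and need not identify a deviator.

### C. Price of stability

*Welfare* is the total utility of the players in $N$. By Lemma 1(c), its maximum is $W^*=\max\{f(1),2f(2)\}$. The *price of stability* $P_{oS}$ of a rule is $W^*$ divided by the largest welfare at an NE.

The profile in which nobody invites anybody is an NE under every rule. Thus a rule can improve the best equilibrium, but not the worst.

## IV. Initial Analysis

### A. Adding or removing a player

The following facts are standard for complete colourings (cf. [12]).

**Lemma 2.** (i) An admissible partition of $G-v$ extends to one of $G$, by adding $v$ to a coalition of its neighbours if there is one, and leaving $v$ alone otherwise.

(ii) If $G$ has an admissible partition with $K$ coalitions, then $G-v$ has one with at least $K-1$.

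### B. Bridge graphs

Fix a target partition $\mathcal P=\{S_1,\dots,S_k\}$ and call its coalitions *blocks*. Choose a *sentinel* $z_i$ in each block. Choose also some pairwise disjoint sets of non-sentinels, called *bridges*, each meeting at least two blocks. The *bridge graph* joins two players when they share a block or a bridge.

In the associated profile, each player invites exactly itself and its neighbours. A deviation by $v$ can then only delete edges at $v$. We call the deviation *breaking* if it deletes an edge inside the block of $v$. A coalition is *crossing* if it meets at least two blocks.

**Lemma 3 [Bridge graphs].** Consider a bridge graph after any set of edges at $v$, possibly empty, has been deleted.

(i) Every crossing clique lies in a bridge, and every clique containing $z_i$ lies in $S_i$.

(ii) If the deletion is not breaking, $\mathcal P$ is the unique admissible partition with at most $k$ coalitions. If it is breaking, every admissible partition has at least $k+1$ coalitions.

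(iii) Let $v\notin S_i$. In an admissible partition, every member of $S_i$ outside the coalition of $z_i$ belongs to a crossing coalition.

(iv) Suppose a partition into cliques has $z_i$ alone and no other part inside $S_i$. If parts are merged until the partition is admissible, $z_i$ remains alone.

### C. Efficient threats

By (iii), a sentinel can be alone only if the rest of its block scatters over the bridges. This creates many coalitions and makes every share small. If the sentinel still prefers this outcome, the punishment survives the efficiency requirement.

**Lemma 4 [Efficient threat].** Let $Z\subseteq N$, and let $\mathcal Q_0$ be an admissible partition in which all members of $Z$ are alone. Suppose that:

(A) every admissible partition with all members of $Z$ alone has at least $K$ coalitions;

(B) in every other admissible partition, some member of $Z$ receives less than in $\mathcal Q_0$.

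Then $L$ gives every player at most $f(K)$.

## V. Equilibrium Partitions for $n>4$

The proofs for this section are in Appendix A.

### A. Arbitrary rules

We first find what is possible without requiring efficiency or anonymity.

**Theorem 1 [Sustainable partitions].** Let $\mathcal P$ have $k$ coalitions, the largest of size $m\ge2$. Put
$$K^-=\min\Big\{\Big\lfloor\tfrac{n+k}2\Big\rfloor,\,n-m+1\Big\},\qquad K^+=\min\Big\{\Big\lceil\tfrac{n+k}2\Big\rceil,\,n-m+2\Big\}.$$
If $f(K^-)\le f(k)/m$, some rule sustains $\mathcal P$. If $f(K^+)>f(k)/m$, no rule does.

**Remarks.** We always have $K^+-K^-\le1$, and the criterion is exact when $n+k$ is even and $m\le(n-k)/2+1$. The grand coalition is never sustainable. By Lemma 1(a), two coalitions of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ are sustainable for all $n\ge16$ and all $\eta$.

### B. The levelling rule

The punishments behind Theorem 1 create almost as many coalitions as possible, and all players may prefer to abandon them. To make a punishment efficient, we tune the number $K$ of coalitions so that, roughly,
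$$\frac{f(k+1)}m<f(K)\le\frac{f(k)}m .$$
The second inequality deters the deviator. The first makes a sentinel prefer being alone among $K$ coalitions to staying in its block and tolerating the deviation.

**Theorem 2 [Efficient cooperation].** Let $n=km$ with $k,m\ge2$, and assume $m>400$ or $k\ge30m$. For every $\eta\ge0$, the rule $L$ sustains every partition into $k$ coalitions of size $m$.

The hypothesis omits only finitely many pairs $(k,m)$, and the case $m=1$ is ALC. So for all large $n$, $L$ sustains every partition into equal coalitions that any rule can sustain.

### C. Other natural rules

A *utilitarian* rule selects welfare-maximizing admissible partitions, with arbitrary tie-breaking.

Under *random arrival*, players arrive in uniformly random order. Each joins the oldest coalition consisting of its neighbours, or founds a new one if there is none. The result is admissible, since of any two coalitions, the later founder could not join the earlier one.

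The *uniform lottery* selects uniformly among all admissible partitions.

**Theorem 3 [Rules that fail].** Let $n>4$ and $\eta\ge0$.

(i) Under a utilitarian rule, every NE yields ALC.

(ii) Under random arrival, every NE yields ALC.

(iii) Under the uniform lottery, every NE has welfare at most $6/(\sigma^2\sqrt n)$.

### D. Price of stability

Define $L'$ as follows. If there is exactly one admissible partition into two coalitions, and their sizes differ by exactly one, select it. Otherwise use $L$. This rule is anonymous, is efficient by Lemma 1(c), and equals $L$ for even $n$.

**Corollary 1 [Optimal price of stability].** For $n>800$, the rule $L'$ has
$$P_{oS}=\begin{cases}\dfrac{2}{(1+\eta)^2},&0\le\eta\le\sqrt2-1,\\[2mm] 1,&\sqrt2-1\le\eta\le1/\sqrt2,\\[1mm] \dfrac{(1+2\eta)^2}{2(1+\eta)^2},&\eta\ge1/\sqrt2.\end{cases}$$
No rule, efficient or not, has a smaller price of stability.

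Table I collects the results, using $W^*\ge1/(4\sigma^2)$ and $nf(n)\le1/(\sigma^2n)$.

| Treatment of multiple partitions | Range | $P_{oS}$ |
|---|---|---|
| Worst-case convention [1] | $n>4$ | at least $n/4$ |
| Utilitarian rule or random arrival | $n>4$ | at least $n/4$ |
| Uniform lottery | $n>4$ | at least $\sqrt n/24$ |
| Levelling rule $L'$ | $n>800$ | at most 2, and optimal |

*Table I. Price of stability for any $\eta\ge0$.*

## VI. A Small Example Without Adamant Player

The construction also works well below the thresholds of Theorem 2. Let $\eta=0$ and $n=18$. Take two blocks of nine players and four bridges, each with two non-sentinels from each block. The rule $L$ selects the two blocks, so each player receives $1/36$, against $1/324$ at ALC. A non-breaking deviation does not change this outcome.

Suppose a non-sentinel $v\in S_1$ leaves. In the partition $\{\{v\},S_1\setminus\{v\},S_2\}$, it would receive $1/9$, and $z_2$ would receive $1/81$. But the bridges, the sentinels and $v$ can instead form seven coalitions. Then $v$ and $z_2$ both receive $1/49$, which is a loss for $v$ and an improvement on $1/81$ for $z_2$.

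More generally, consider any breaking deviation in $S_1$. By Lemma 3(iv), $z_2$ can be alone among at most seven coalitions. By Lemma 3(iii), its being alone requires at least six. Suppose instead that $z_2$ is not alone and exactly $c$ bridges contain crossing coalitions. Its coalition then has at least $\max\{2,9-2c\}$ members, and there are at least $\max\{3,2+c\}$ coalitions. So it receives at most $1/63<1/49$.

Lemma 4 with $Z=\{z_2\}$ and $K=6$ shows that the deviator receives at most $1/36$. By symmetry between the blocks, the profile is an NE.

## VII. Conclusions

Whether symmetric players cooperate in this game depends on how multiple partitions are resolved. Selecting for total welfare destroys cooperation. Selecting an efficient partition with the smallest top share sustains, for large $n$, every equal partition except the grand coalition. For $n>800$, with a small change for odd $n$, it reduces the loss at the best equilibrium from order $n$ to at most 2.

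We have not closed the gap of one in Theorem 1, settled the finitely many pairs omitted by Theorem 2, or found the exact order of $P_{oS}$ for the uniform lottery. It also remains open which unequal partitions an efficient rule can sustain.

## Appendix A

### Proof of Theorem 1

*Necessity.* Suppose $\mathcal P$ is admissible for $G$, and let a player $v$ in a largest block leave. An admissible partition of $G-v$ has at most one coalition inside each block. So it has at most $k$ singletons, and hence at most $(n-1+k)/2$ coalitions. Also, all but at most one of its coalitions contain one of the $n-m$ players outside the block of $v$.

Counting $\{v\}$, there are at most $K^+$ coalitions. Thus $v$ receives at least $f(K^+)$ under any rule, and leaving is profitable if $f(K^+)>f(k)/m$.

*Sufficiency.* The hypothesis gives $K^->k$, which forces $k\ge2$. By Lemma 1(a), $K^-\ge k\sqrt m\ge\sqrt{kn}>3$.

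Consider the complete multipartite graph on the $n-k$ non-sentinels, with parts given by the blocks. Its largest part has size $m-1$, so it has a matching of size
$$\min\{\lfloor(n-k)/2\rfloor,\ n-k-(m-1)\}=K^--k.$$
Use the matched pairs as bridges, and let $G$ be the bridge graph. By Lemma 3(i), the bridges and the $k$ remainders of the blocks form an admissible partition with $K^-$ coalitions.

Let $v$ deviate. The graph $G-v$ is unchanged. By Lemma 2, the new graph has an admissible partition in which $v$ is either alone among at least $K^-$ coalitions, or has a partner among at least $K^--1$ coalitions. Since $K^-\ge4$, Lemma 1(a) gives $f(K^--1)/2<f(K^-)$. In both cases $v$ receives at most $f(K^-)\le f(k)/m$.

Let the rule select $\mathcal P$ at the associated profile, and the partition just found after each unilateral deviation. Deviations by different players give different profiles, so this is well defined. Every share in $\mathcal P$ is at least $f(k)/m$, so the profile is an NE. ∎

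### Proof of Theorem 2

Let $\mathcal P$ be the target partition and $\pi=f(k)/m$. Let $K$ be the least positive integer with $f(K)\le\pi$. Then $K>k$ and
$$h(K-1)<\sqrt m\,h(k)\le h(K).\tag{1}$$
Lemma 1(a) gives
$$k\sqrt m\le K<(k+1)\sqrt m+1.\tag{2}$$

Consider any bridge graph for $\mathcal P$, either intact or after a non-breaking deviation. By Lemmas 3(ii) and 1(c), $\mathcal P$ has strictly greater welfare than every other admissible partition, so it is efficient. All its shares equal $\pi$. Any other admissible partition with largest share at most $\pi$ is therefore Pareto-dominated by $\mathcal P$. Hence $L$ selects $\mathcal P$.

It remains to choose the bridges so that Lemma 4 applies after every breaking deviation.

**Case 1: $m>400$.** For use in Corollary 1, we also allow one block to have size $m-1$ when $k=2$.

Put $q=K-k$. By (2),
$$0.95\,k\sqrt m\le q<(k+1)\sqrt m,$$
and in particular $q\ge38$.

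Arrange the blocks into $t=\lfloor k/2\rfloor\ge(k+1)/4$ groups of two, with one group of three if $k$ is odd. Give group $g$ a number $q_g\in\{\lfloor q/t\rfloor,\lceil q/t\rceil\}$, so that $\sum_gq_g=q$. Then
$$1\le q_g<4\sqrt m+1<(m-1)/4 .$$
In each block of group $g$, divide the non-sentinels into $q_g$ *cells* whose sizes differ by at most one. Every cell has at least three members. Form $q_g$ disjoint bridges, each consisting of one cell from every block of the group.

Let $v$ make a breaking deviation. In each group choose a block not containing $v$, and let $Z$ consist of the sentinels of these blocks. The chosen blocks have a common size $\ell\ge400$. We have $\ell=m$, except that $\ell=m-1$ is possible in the variant with $k=2$.

Start from the partition into singleton sentinels and bridges. Split $v$ off its bridge if it has one, and merge until the partition is admissible. By Lemma 3(iv), the result $\mathcal Q_0$ has all members of $Z$ alone. It has at most $K+1$ coalitions, so each member of $Z$ receives at least $f(K+1)$.

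Now let $\mathcal Q$ be any admissible partition. Write $|\mathcal Q|=k+j$, and let $s\le\ell$ be the largest size of a coalition containing a member of $Z$. The $k$ sentinels lie in distinct non-crossing coalitions, so there are at most $j$ crossing coalitions.

If $s=1$, then by Lemma 3(i) and (iii) every bridge contains a crossing coalition. Thus $j\ge q$, which proves (A).

Let $s\ge2$. In each chosen block, at least $\ell-s$ players lie in crossing coalitions. A crossing coalition meets the chosen block of group $g$ within a single cell, and so in at most $\ell/q_g+1\le5\ell/(4q_g)$ players. Summing over the groups and using Lemma 3(ii),
$$j\ge\max\Big\{1,\ \tfrac45\,q\,(1-s/\ell)\Big\}.\tag{3}$$
Some member of $Z$ receives $f(k+j)/s$. So (B) follows once we show
$$\sqrt s\,h(k+j)>h(K+1).\tag{4}$$

*Suppose $2\le s\le\ell/2$.* The function $\sqrt s\,(1-s/\ell)$ is concave and exceeds $1.4$ at both endpoints. By (3), $\sqrt s\,j\ge1.12q>q+1$, so $\sqrt s\,(k+j)>K+1$. If $k+j\le K+1$, then (4) follows because $h(y)/y$ is non-increasing. Otherwise it follows because $h$ is increasing.

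*Suppose $s>\ell/2$.* Lemma 1(b) and (1) give
$$h(k+j)\ge h(k)+\tfrac23\sigma j,\qquad h(K+1)<\sqrt m\,h(k)+2\sigma .$$
We also have $h(k)\le\sigma(k+1)$ and $(k+1)(\sqrt m-\sqrt\ell)\le1$. It therefore suffices to prove
$$\tfrac23\sqrt s\,j\ge(k+1)(\sqrt\ell-\sqrt s)+3.\tag{5}$$
The first bound in (3) gives $\frac13\sqrt s\,j\ge\frac13\sqrt{200}>3$. The second gives
$$\tfrac13\sqrt s\,j\ \ge\ \tfrac13\sqrt{\tfrac\ell2}\cdot\tfrac45\cdot0.95\,k\sqrt\ell\cdot\frac{\ell-s}{\ell}\ \ge\ \frac{k(\ell-s)}6\ \ge\ (k+1)(\sqrt\ell-\sqrt s),$$
where the last step uses $\sqrt\ell-\sqrt s\le(\ell-s)/20$. Adding the two bounds proves (5). Thus (B) holds.

**Case 2: $k\ge30m$.** Arrange the blocks into $\lfloor k/2\rfloor$ pairs. If $k$ is odd, the remaining block meets no bridge. Make $m$ of the pairs *coarse*: each has a single bridge, containing all its non-sentinels. Make the other pairs *fine*: each has $m-1$ bridges, with one player from each of its blocks in every bridge.

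Put $r=K-k-1$. By (2), $1\le r<(\sqrt m-1)(k+1)+1$. Write $r=a(m-1)+b$ with integers $a\ge0$ and $0\le b<m-1$. Since $\sqrt m+1>2.4$ and $k\ge12m+36$,
$$a\le\frac{k+1}{2.4}+1\le\frac{k-1}2-m-1 .$$

Let $v$ make a breaking deviation. By the last bound, we can choose $a$ fine pairs and $b$ coarse pairs, none containing $v$. Together they have exactly $r$ bridges. Let $Z$ contain one sentinel from each chosen pair.

Divide the chosen pairs into singleton sentinels and bridges. Keep all other blocks, except that $v$ is split off its own. This gives $K$ cliques. By Lemma 3(iv), merging yields an admissible $\mathcal Q_0$ in which each member of $Z$ is alone and receives at least $f(K)$.

Let $\mathcal Q$ be admissible, define $s$ as in Case 1, and put $\tau=(m-s)/(m-1)$. In a chosen pair with $p$ bridges, each bridge contains $(m-1)/p$ players of each block. By Lemma 3(i) and (iii), the pair contains at least $\tau p$ crossing coalitions.

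The block of $v$ is no longer a clique, so one of its members lies in a coalition without a sentinel. That coalition is outside the chosen pairs. Counting also the $k$ coalitions of the sentinels,
$$|\mathcal Q|\ge k+1+\tau r=(1-\tau)(k+1)+\tau K .$$
For $s=1$ this proves (A).

By (1) and Lemma 1(b), $h(K)<\sqrt m\,h(k)+\sigma\le\sqrt m\,h(k+1)$. That is, $f(k+1)<mf(K)$. For $s\ge2$ we have $\tau<1$, and since $f$ is decreasing and convex,
$$f(|\mathcal Q|)\le(1-\tau)f(k+1)+\tau f(K)<\big((1-\tau)m+\tau\big)f(K)=sf(K).$$
So some member of $Z$ receives less than $f(K)$, which proves (B).

In both cases, Lemma 4 shows that the deviator receives at most $f(K)\le\pi$. ∎

### Proof of Theorem 3

Let $G$ be the consent graph at an NE.

**(i)** Let $c$ be the least number of cliques partitioning $G$. Such partitions are admissible, and by Lemma 1(c) the rule selects among them. (If $c=1$, the grand coalition is the only admissible partition.) A player who leaves receives at least $f(c+1)$.

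If $c\le2$, Lemma 1(a) and $n\ge5$ give $nf(c+1)>cf(c)$, so some player gains by leaving. Hence $c\ge3$.

A player who is never alone receives at most $f(c)/2<f(c+1)$ and would leave. So each player $v$ is alone with positive probability. Then $G-v$ can be partitioned into $c-1$ cliques, and leaving gives $v$ at least $f(c)$. This is profitable unless $v$ is already alone with probability one.

**(ii)** Suppose $G$ has an edge. Let $N'$ be its set of non-isolated players, and $n'=|N'|$. If $G[N']$ is a star, its centre receives $f(n-1)/2<f(n)$ and would leave. So assume it is not a star.

For an arrival order of $N'$, let $k$ be the final number of coalitions in $N$. Put $D=n-k\ge1$. The number of coalitions in $N'$ is $k'=n'-D\le k$. Let $\kappa=k$ if the last player founds a coalition, and $\kappa=k+1$ if it joins one.

Conditioned on $v$ being last, $f(\kappa)$ is distributed as the share that $v$ obtains by leaving. So the gains from leaving, summed over $N'$, equal $\mathbb E\Delta$, where
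$$\Delta=n'f(\kappa)-k'f(k).$$
If the last player founds a coalition, $\Delta=Df(k)>0$. If it joins one, then $D\ge2$, since otherwise $G[N']$ would be a star. In that case Lemma 1(a) gives
$$\Delta\ge\frac{Dk^2-k'(2k+1)}{(k+1)^2}\,f(k).$$
Since $D+k\ge5$, the right side is positive unless $D=2$ and $k'=k$. Call such orders exceptional. They have $N'=N$ and $\Delta>-f(n-2)/(n-1)$.

The outcome of an exceptional order has at least $n-4\ge1$ singletons. Move the first of them to the end of the order. No other player's choice changes, and by admissibility the moved player stays alone. The new order has $\Delta=2f(n-2)$, and it arises from at most $n-1$ exceptional orders. Hence $\mathbb E\Delta>0$, and some player gains by leaving. This contradiction shows that $G$ has no edge.

**(iii)** Let $\mathcal A$ and $\mathcal A_v$ be the sets of admissible partitions of $G$ and $G-v$. Lemma 2(i) gives an injection from $\mathcal A_v$ to $\mathcal A$, so $|\mathcal A_v|\le|\mathcal A|$.

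For each $\mathcal P\in\mathcal A$ with $k$ coalitions, mark the ends of one non-edge between each two coalitions. Fewer than $k^2$ players are marked. Deleting an unmarked player $v$ gives a member of $\mathcal A_v$ with $k$ coalitions, and each such member arises in this way from at most $k$ partitions $\mathcal P$. So leaving gives $v$ at least
$$\frac1{|\mathcal A|}\sum_{\mathcal P:\ v\text{ unmarked}}\frac{f(|\mathcal P|+1)}{|\mathcal P|}.$$

Let $W$ be the equilibrium welfare, and let $k$ now be the random number of coalitions. Summing the equilibrium conditions over $v$ and using $f(k+1)\ge f(k)/4$,
$$W\ge\mathbb E\Big[\frac{\max\{n-k^2,0\}}{4k}f(k)\Big]\ge2\,\mathbb E\big[kf(k)\,\mathbf 1_{k\le\sqrt n/3}\big].$$
For $k>\sqrt n/3$ we have $kf(k)\le3/(\sigma^2\sqrt n)$. Therefore $W=\mathbb E[kf(k)]\le W/2+3/(\sigma^2\sqrt n)$, which gives the bound. ∎

### Proof of Corollary 1

If the consent graph is complete, each player receives $f(1)/n$, while leaving gives $f(2)\ge f(1)/4$. So under any rule, the consent graph at an NE is not complete. By Lemma 1(c), equilibrium welfare is then at most $2f(2)$.

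For even $n>800$, Theorem 2 attains this bound. For odd $n=2m-1>800$, use the graph of Case 1 with blocks of sizes $m$ and $m-1$. By Lemma 3(ii), $L'$ selects these blocks both at the associated profile and after any non-breaking deviation. Each player then receives at least $f(2)/m$. After a breaking deviation there is no admissible partition into two coalitions, so $L'$ agrees with $L$. By Case 1 and Lemma 4, the deviator receives at most $f(2)/m$.

Thus $P_{oS}=\max\{1,\ f(1)/(2f(2))\}$. Substituting for $f$ gives the stated formula. ∎

## Appendix B

### Proof of Lemma 1

(a) This follows from $h(k)/k=\max\{1,\eta+1/k\}$.

(b) For $\eta\ge1$, every increment equals $\eta=\sigma$. For $\eta<1$, every increment is at most 1, and it equals 1 if $h(k)=k$. Otherwise it equals $\max\{k(1-\eta),\eta\}$, which is at least
$$\tfrac1{k+1}\,k(1-\eta)+\tfrac k{k+1}\,\eta=\tfrac k{k+1}.$$

(c) For $\eta\le1/2$ and $k\ge2$, we have $kf(k)=1/k$. For $\eta>1/2$, $kf(k)$ is the minimum of $1/k$ and $k/(1+k\eta)^2$, and both decrease strictly for $k\ge2>1/\eta$.

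(d) Let $k\ge2$. The function $f$ is the minimum of two convex functions. If the same one attains the minimum at $k-1$ and $k+1$, then $f(k-1)+f(k+1)\ge2f(k)$ follows from its convexity. Otherwise $h(k-1)=1+(k-1)\eta$ and $h(k+1)=k+1$, so
$$\frac{h(k)}{h(k-1)}+\frac{h(k)}{h(k+1)}=\max\{k,1+k\eta\}\Big(\frac1{1+(k-1)\eta}+\frac1{k+1}\Big).$$
As a function of $\eta$, the right side decreases up to $\eta=1-1/k$ and increases afterwards. Its minimum is $\frac{k^2}{k^2-k+1}+\frac k{k+1}\ge2$. The squares of the two ratios on the left therefore sum to at least 2, which is the required inequality. ∎

### Proof of Lemma 2

(i) Non-edges between the old coalitions remain. If $v$ is left alone, it has a non-neighbour in every other coalition.

(ii) Delete $v$ from its coalition, and discard that coalition if it becomes empty. Any mergeable pair must involve the coalition that lost $v$. Perform one such merger if possible. The merged coalition contains an untouched coalition, so no further merger is possible. The number of coalitions has fallen by at most one. ∎

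### Proof of Lemma 3

(i) Two members of a clique that lie in different blocks share a bridge. Any third member lies in a different block from at least one of them, and so lies in the same bridge. Sentinels have no neighbours outside their own blocks.

(ii) By (i), the sentinels lie in $k$ distinct coalitions, each inside its block. These cover $N$ only if they equal the blocks, which is possible exactly when the deletion is not breaking. In that case $\mathcal P$ is admissible, because the sentinels are pairwise non-adjacent.

(iii) The block $S_i$ is still a clique. A second coalition inside it could therefore be merged with the coalition of $z_i$.

(iv) Every other part contains a non-neighbour of $z_i$, and merging preserves this property. ∎

### Proof of Lemma 4

Among the admissible partitions that give everybody at least as much as $\mathcal Q_0$, choose one, $\mathcal Q$, of maximum welfare. It is efficient. By (B), all members of $Z$ are alone in $\mathcal Q$, so by (A) it has at least $K$ coalitions. Its largest share is therefore at most $f(K)$. Since $L$ minimizes the largest share over efficient partitions, the same holds for every partition that $L$ selects. ∎
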